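# Linear Convergence of Douglas–Rachford Solvers for Markovian Information-Theoretic Problems on Every Finite Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Douglas–Rachford splitting (DRS) for the Markovian Lagrangians of Huang, El Gamal and El Gamal, which include the information bottleneck (IB) and the privacy funnel (PF). We show that their linear convergence theorem fails as stated, and we prove a replacement that needs no lower bound on the probabilities, no weak convexity, no rank condition and no assumed error bound. For every finite source and all but finitely many values of one coefficient, DRS with a truncated entropy block converges linearly from every initial point. For IB and PF, the same holds for all but finitely many trade-off parameters unless the iterates accumulate at a special type of saddle point. A pruning step removes that qualification. The exceptional parameters cannot be dispensed with. The proofs establish the Kurdyka–Łojasiewicz exponent 1/2 on the closed simplex by means of Ax's transcendence theorem.

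## I. Introduction

Many representation learning and privacy problems minimize a signed sum of entropies over a channel. Splitting methods suit these objectives because they treat the entropies separately. Their analysis meets two obstacles: the curvature of entropy is unbounded at the boundary of the simplex, and a linear rate requires a nondegeneracy property that is hard to verify. This paper addresses both.

### A. Information Bottleneck and Privacy Funnel

Given a finite source $p(x,y)$, an encoder $q(z|x)$ defines a Markov chain $Y\to X\to Z$. The IB [1] and PF [2] Lagrangians are

$$\mathcal L_{IB}=\gamma I(X;Z)-I(Y;Z),\qquad \mathcal L_{PF}=\beta I(Y;Z)-I(X;Z),$$

with $\gamma,\beta>0$. The IB and PF problems are NP-hard [3], and our concern is convergence to stationary points.

### B. IB and PF Solvers

The closest work is that of Huang, El Gamal and El Gamal [4]. They state local linear convergence of two DRS solvers (their Theorems 1–3). Their applications to IB and PF (Theorems 4–6) assume that the iterates are *$\varepsilon$-infimal*, meaning that all probabilities stay above $\varepsilon$. Their derivation of the Kurdyka–Łojasiewicz (KŁ) exponent applies [5, Lemma 2.1], a statement about nonstationary points, at a stationary point. Section V shows that the conclusion itself can fail.

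For general nonconvex DRS with one globally smooth block, Themelis and Patrinos [6] give a tight descent condition. Linear rates are known when a KŁ exponent [7] or an error bound [8] is assumed. For IB under perfect privacy, Zhong, Assaad and Sreekumar [9] assume infimal iterates and express the rate through an undetermined KŁ exponent.

Determining the exponent is difficult because the IB Hessian is singular at every interior stationary point [10]. Moreover, the classical IB iteration slows down near phase transitions [11].

### C. Contributions

We prove that the exponent is 1/2 for a *given, arbitrary* source outside a finite parameter set, apart from certain IB and PF saddle points where this is false. The source may have symmetries and zeros. The encoder may have zero entries, duplicate symbols and unused symbols. Table I lists the consequences.

**Table I. Summary of convergence results**

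| Reference | Setting | Guarantee |
|---|---|---|
| [7], [8] | one globally smooth block | linear, if an exponent or error bound is assumed |
| [4] | IB and PF, infimal iterates | linear rate stated for all parameters; see Proposition 1 |
| [9] | private IB, infimal iterates | depends on an undetermined exponent |
| Theorem 1 | general Lagrangian, closed simplex | linear outside a finite parameter set |
| Theorem 2 | IB and PF, closed simplex | the same, except at time-sharing saddles |
| Theorem 3 | IB and PF with pruning | linear outside a finite parameter set |

The descent estimate and its penalty condition come from [6]. The passage from an exponent to a rate follows Attouch and Bolte [12]. Ax's theorem [13] was recently applied to the modes of Gaussian mixtures in [14]. Our treatment of empty symbols adapts the noncritical-multiplier argument of Izmailov and Solodov [15].

## II. Problem Formulation

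Write $\pi_x=p(x)$ and $W(y|x)=p(y|x)$, and delete source letters of probability zero. Let $N_x,N_y,N_z$ be the alphabet sizes and $\Omega$ the closed polytope of encoders. Following [4], we minimize

$$\mathcal L(q)=\rho_zH(Z)+\rho_{z|x}H(Z|X)+\rho_{z|y}H(Z|Y),\qquad q\in\Omega. \tag{1}$$

IB has coefficients $(\gamma-1,-\gamma,1)$ and PF has $(\beta-1,1,-\beta)$. We set $\mathcal L=+\infty$ off $\Omega$. An encoder is *stationary* if $0\in\partial\mathcal L(q)$, where $\partial$ is the limiting subdifferential.

For each $z$, define the joint masses $m_z=(\pi_xq(z|x))_x$ and their total $t_z=|m_z|$. If $t_z>0$, the *posterior* is $r_z=m_z/t_z$. Put $h(u)=u\log u$ and $(Wm)_y=\sum_xW(y|x)m_x$. Then $\mathcal L=\text{const}+\sum_z\phi(m_z)$, where

$$\phi(m)=-\rho_{z|x}\sum_xh(m_x)-\rho_{z|y}\sum_yh((Wm)_y)-\rho_zh(|m|). \tag{2}$$

For IB and PF the coefficients sum to zero, so $\phi$ is homogeneous of degree one.

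### A. Splitting with a Truncated Entropy

Let the linear map $B$ send $q$ to $p_z$, to $p_{z|y}$, or to both. Give each coordinate $p(z)$ the weight $w_i=-\rho_z$, and each coordinate $p(z|y)$ the weight $w_i=-\rho_{z|y}p(y)$.

For $\varepsilon>0$, define $h_\varepsilon$ on $\mathbb R$ by

$$h_\varepsilon''(u)=1/\max\{\varepsilon,\min\{u,1\}\},\qquad h_\varepsilon(1)=0,\qquad h_\varepsilon'(1)=1.$$

It equals $h$ on $[\varepsilon,1]$ when $\varepsilon\le1$. Set

$$F(p)=\sum_iw_ih_\varepsilon(p_i),\qquad G(q)=\mathcal L(q)-F(Bq),$$

$$\mathcal L_c(p,q,\nu)=F(p)+G(q)+\langle\nu,p-Bq\rangle+\tfrac c2\|p-Bq\|^2 .$$

The variable $p$ ranges over the affine space in which each distribution block sums to one. The multiplier $\nu$ and the gradient of $F$ lie in the parallel linear space. Since $F(Bq)+G(q)=\mathcal L(q)$, truncation does not alter the objective.

### B. The Proposed Solver

We use the update order of Solver I in [4]:

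$$\begin{aligned}
\nu_{1/2}^{k+1}&=\nu^k-(1-\alpha)c(p^k-Bq^k),\\
p^{k+1}&=\arg\min_p\mathcal L_c(p,q^k,\nu_{1/2}^{k+1}),\\
\nu^{k+1}&=\nu_{1/2}^{k+1}+c(p^{k+1}-Bq^k).
\end{aligned}\tag{3}$$

For the $q$-step, fix an optional proximal weight $\tau\ge0$ and put

$$\psi_k(q)=\mathcal L_c(p^{k+1},q,\nu^{k+1})+\tfrac\tau2\|q-q^k\|^2,\qquad e_{k+1}^2=\|p^{k+1}-p^k\|^2+\tau\|q^{k+1}-q^k\|^2 .$$

We require

$$\psi_k(q^{k+1})\le\psi_k(q^k),\qquad \operatorname{dist}(0,\partial\psi_k(q^{k+1}))\le\kappa e_{k+1}, \tag{4}$$

the second inequality for some constant $\kappa$ and all large $k$. Exact minimization, as in [4], satisfies (4), but inexact local solutions are also allowed.

Let $w_\pm=\max\{0,\max_i(\pm w_i)\}$. We assume throughout that

$$0<\alpha<2\ \text{ and }\ c\varepsilon>\max\Big\{w_+,\frac{2w_-}{2-\alpha}\Big\},\qquad\text{or}\qquad \alpha=2,\ \min_iw_i>0,\ c\varepsilon>w_+ . \tag{5}$$

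Here $\varepsilon$ is chosen by the user, so any penalty $c>0$ can be accommodated. A *run* is a sequence satisfying (3) and (4) from an arbitrary initial point.

## III. Main Results

The slope of $\mathcal L$ along the open face containing $q$ is

$$S(q)=\min_{\lambda\in\mathbb R^{N_x}}\Big(\sum_{(z,x):\,m_{zx}>0}\big(\partial_x\phi(m_z)-\lambda_x\big)^2\Big)^{1/2}. \tag{6}$$

**Definition 1.** An encoder $\bar q$ is *regular* if there is $C$ such that $|\mathcal L(q)-\mathcal L(\bar q)|\le C\,S(q)^2$ for all $q\in\Omega$ near $\bar q$.

Regularity implies the KŁ inequality with exponent 1/2 (Appendix A).

**Definition 2.** A run *converges* if $(p^k,Bq^k,\nu^k)$ and $\mathcal L(q^k)$ converge, $\operatorname{dist}(0,\partial\mathcal L(q^k))\to0$, and $q^k$ converges when $\tau>0$. It *converges linearly* if all these errors are $O(Q^k)$ for some $Q<1$.

Every cluster point of the encoders of a convergent run is stationary.

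**Theorem 1.** *Fix any source and any $N_z$, $\rho_z$, $\rho_{z|y}$.*

1. *For every $\rho_{z|x}$, every run converges.*
2. *There is a finite set $E$ such that, for $\rho_{z|x}\notin E$, every encoder is regular and every run converges linearly.*

*The set $E$ is independent of the solver parameters, and its size is bounded in terms of $N_x,N_y,N_z$ alone.*

*Proof sketch.* Infinitely many degenerate parameters would produce an analytic curve of degenerate critical points in one face. The Hessian is rational in the encoder, so along this curve the parameter would be algebraic over the encoder's entries. The critical point equations are linear in logarithms, and Ax's theorem rules this out. A separate argument controls the boundary of each face. The full proof is in Appendix C. ∎

The logarithms are essential. The polynomial $\gamma(x^2+y^2)/2-x^3/3-xy^2/2+y^4$ has a degenerate critical point at $(\gamma,0)$ for every $\gamma>0$, although $\gamma$ multiplies a strongly convex term.

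The proof of Theorem 1 discards the value $\rho_{z|x}=-\rho_z-\rho_{z|y}$. Hence IB and PF need their own theorem.

**Definition 3.** A *time-sharing saddle* is an encoder that is neither a local minimizer nor a local maximizer of $\mathcal L$, and whose distinct posteriors are linearly dependent and do not span $\mathbb R^{N_x}$.

**Theorem 2.** *Fix any source and any $N_z$, and consider IB or PF. Outside a finite set of trade-off parameters, whose size is bounded in terms of $N_x,N_y,N_z$:*

1. *every encoder other than a time-sharing saddle is regular, and in particular every local minimizer is;*
2. *every run that does not accumulate at a time-sharing saddle converges linearly.*

*Proof sketch.* We use the coordinates $(t_z,r_z)$, in which a posterior keeps a limit even when its mass vanishes. The transcendence argument shows that the only degenerate directions move mass between fixed posteriors. These directions leave the objective unchanged. The full proof is in Appendix D. ∎

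Two distinct probability vectors are linearly independent. Thus there are no time-sharing saddles when $N_x=2$ or $N_z=2$.

For larger alphabets we use an approximate Carathéodory reduction, related to the cluster reduction in [16]. Fix $0<\eta<\min_x\pi_x/(4\sqrt{N_x})$, and start from any $q^0$ with $p^0=Bq^0$ and $\nu^0=-\nabla F(p^0)$. Before each iteration, apply the following rule until neither case occurs.

**Pruning rule.**

- If some $t_z<\eta$, set that $t_z$ to zero.
- Otherwise, if a unit vector $\zeta$ satisfies $\|\sum_z\zeta_zr_z\|<\eta$, choose its sign so that $\sum_z\zeta_z\phi(r_z)\le0$. Replace $t$ by $t+s\zeta$, with $s$ the largest step that keeps $t$ nonnegative.

In either case, delete one emptied symbol, set $q(z|x)\propto t_zr_{zx}$, and reset $p=Bq$ and $\nu=-\nabla F(p)$.

**Theorem 3.** *Fix any source and any $N_z$, and consider IB or PF. For all but finitely many trade-off parameters, every run with pruning converges linearly on its final alphabet. There are at most $N_z-1$ prunings, and together they raise the otherwise nonincreasing values of $\mathcal L_c$ by $O(\eta\log(1/\eta))$.*

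*If all $W(y|x)>0$ and $\tau>0$, such a run can be generated using only strongly convex subproblems.*

*Proof.* See Appendix E. ∎

## IV. Applications

Suppose (5) holds and the untruncated Solver I produces $\varepsilon$-infimal $p^k$ and $Bq^k$. At these points $h$ and $h_\varepsilon$ have the same values and derivatives. Each $p^{k+1}$ is therefore the minimizer of our strongly convex $p$-subproblem, and each $q^{k+1}$ satisfies (4) with $\tau=0$. Such a trajectory is a run, so Theorems 1 and 2 also cover the original solver under its original infimality assumption.

### A. Solvers for Information Bottleneck

Let $0<\gamma<1$. The first IB solver of [4] has $Bq=p_z$. Condition (5) becomes $c>(1-\gamma)/\varepsilon$ for all $0<\alpha\le2$, whereas [4, Theorem 4] requires $c>2N_zN_x/\varepsilon$.

Truncation is needed to reach the boundary. Without it, $\nu^k$ equals $-(1-\gamma)\log p^k$ up to a constant vector, and so diverges if an entry of $p^k$ tends to zero.

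The second IB solver of [4] has $Bq=(p_z,p_{z|y})$. It takes the form (3) after exchanging the names of the blocks, changing the sign of $\nu$ and shifting the index. Any $c>2/((2-\alpha)\varepsilon)$ suffices.

### B. Solvers for Privacy Funnel

The PF splitting of [4] has $Bq=p_{z|y}$. With the order (3), condition (5) becomes $c>\beta\max_yp(y)/\varepsilon$.

Covering the boundary matters here. The function $H(Z|X)$ is strictly concave, while the other terms depend only on $Bq$. If $N_x>N_y$ and $N_z\ge2$, every interior encoder lies inside a segment on which $Bq$ is constant. Consequently no local minimizer of $\mathcal L_{PF}$ is $\varepsilon$-infimal for any $\varepsilon>0$. Theorem 2 includes these minimizers.

## V. Evaluation

Two analytic examples show that the exceptions in Theorem 2 are real.

### A. Exceptional Parameters

**Proposition 1.** *Let $X,Y$ be uniform on $\{\pm1\}$ with $\mathbb E[XY]=\theta\in(0,1)$. Take $N_z=2$, $\gamma=\theta^2$, $Bq=(p_z,p_{z|y})$ and $\varepsilon<1/2$. For all $c,\alpha$ satisfying (5), some $\varepsilon$-infimal IB run has error of exact order $k^{-1/2}$.*

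*Proof.* Take $\tau=0$, and let each $q$-step minimize the strictly convex untruncated subproblem. This satisfies (4) as long as the iterates are infimal. By uniqueness, the updates preserve the symmetry that flips all signs.

Symmetric iterates have $p(z)=1/2$, $p(z|y)=(1+uzy)/2$ and $q(z|x)=(1+vzx/\theta)/2$. Put $j(u)=[h(1+u)+h(1-u)]/2$. Up to constants, $F=-j(u)$ and $G=\theta^2j(v/\theta)$, while $\|p-Bq\|^2=(u-v)^2$. The $q$-step and identity (8) below give

$$\theta j'(v/\theta)-j'(u)+c(v-u)=0,\qquad c(u^+-u)-j'(u^+)+j'(u)=\alpha c(v-u).$$

Here $j'=\operatorname{artanh}$, and (5) gives $c>1$. Expanding at zero,

$$u^+=u-bu^3+O(u^5),\qquad b=\frac{\alpha c(\theta^{-2}-1)}{3(c^2-1)}>0 .$$

For small $u_0>0$, the iterates remain infimal, $u_k\downarrow0$, and $u_{k+1}^{-2}-u_k^{-2}\to2b$. Hence $u_k\sim(2bk)^{-1/2}$. ∎

Since $j(u)\le u^2\log2$, for $c>2$ and small $u_0$ these $p$-steps also minimize the untruncated subproblem over the closed simplex. The example therefore contradicts [4, Theorem 5], however large the penalty.

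Similarly, take $F(p)=p^2/2$ and $G(q)=q^4/4-q^2/2$ on $[-1,1]$, with the constraint $p=q$. These satisfy the hypotheses of [4, Theorem 1] but give $p^+=p-\alpha cp^3/(c^2-1)+O(p^5)$, which is again sublinear.

### B. Time-Sharing Saddles

**Proposition 2.** *There is a source with $N_x=N_y=8$ such that, for $N_z=4$ and every $\gamma$ in an interval, $\mathcal L_{IB}$ has an interior stationary point that is not regular.*

*Proof.* See Appendix F. ∎

## VI. Conclusions

Linear convergence of DRS for Markovian Lagrangians holds on every finite source outside a finite parameter set, with no positivity assumption on the iterates. For IB and PF, the statement for all initial points uses pruning unless $X$ or $Z$ is binary. We do not know whether an unpruned run can converge slowly to the saddles of Proposition 2. Our rates count outer iterations, and their constants are not explicit.

## Appendix A: Convergence Analysis

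### A. Preliminaries

"Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. It includes every set described by a first-order formula in polynomials and logarithms. We use the following facts [17], [18].

- A definable subset of $\mathbb R$ is a finite union of points and intervals.
- A definable family of finite sets has bounded cardinalities.
- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is piecewise analytic.
- First-order formulas in polynomials define semialgebraic sets.

**Ax's theorem** [13, Theorem 3]. *Let $\ell_1,\dots,\ell_n$, $n\ge1$, be real analytic on an interval and linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(\ell_1,\dots,\ell_n,e^{\ell_1},\dots,e^{\ell_n})$ has transcendence degree at least $n+1$ over $\mathbb R$.*

### B. Kurdyka–Łojasiewicz Inequality

The function $\mathcal L$ is definable and lower semicontinuous. Suppose it equals $\mathcal L^*$ on a compact subset of $\Omega$. By [19] and [20, Lemma 6], there is a continuous concave $\chi$ with $\chi(0)=0$, continuously differentiable with $\chi'>0$ for small positive arguments, such that

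$$\chi'(\mathcal L(q)-\mathcal L^*)\operatorname{dist}(0,\partial\mathcal L(q))\ge1 \tag{7}$$

for all $q\in\Omega$ near that set with $\mathcal L(q)>\mathcal L^*$.

On each open face $\mathcal L$ is smooth. A Fréchet subgradient $v$ therefore satisfies $v_{zx}/\pi_x=\partial_x\phi(m_z)-\lambda_x$ on the support, for some $\lambda$. Thus $S(q)\le\|v\|/\min_x\pi_x$. Passing to limits of subgradients, and using continuity of $\mathcal L$ on $\Omega$, we obtain near a regular $\bar q$

$$|\mathcal L(q)-\mathcal L(\bar q)|\le C\operatorname{dist}(0,\partial\mathcal L(q))^2 .$$

### C. Proof of Convergence

**Lemma 1.** *Every run converges. If every cluster point of $(q^k)$ is regular, the run converges linearly.*

*Proof.* **Sufficient decrease.** Put $\sigma=w_-/\varepsilon$ and choose $L\in(w_+/\varepsilon,c)$. Then $-\sigma I\preceq\nabla^2F\preceq LI$ and $c>\sigma$. The $p$-step gives $\nu^k=-\nabla F(p^k)$ for $k\ge1$. With $d=p^{k+1}-p^k$ and $g=\nabla F(p^{k+1})-\nabla F(p^k)$, the updates (3) yield

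$$\alpha c(Bq^k-p^k)=cd+g. \tag{8}$$

Write $\mathcal L_c^k=\mathcal L_c(p^k,q^k,\nu^k)$ and $D=F(p^k)-F(p^{k+1})+\langle\nabla F(p^{k+1}),d\rangle$. Expanding and using (8),

$$\mathcal L_c^k-\mathcal L_c(p^{k+1},q^k,\nu^{k+1})=D+\frac{c^2\|d\|^2-\|g\|^2}{\alpha c}-\frac c2\|d\|^2. \tag{9}$$

The function $F+\frac\sigma2\|\cdot\|^2$ is convex and $(L+\sigma)$-smooth. Hence $\|g+\sigma d\|^2=s(L+\sigma)^2\|d\|^2$ for some $s\in[0,1]$, and

$$D+\tfrac\sigma2\|d\|^2\ge\frac{\|g+\sigma d\|^2}{2(L+\sigma)},\qquad\langle g+\sigma d,d\rangle\ge\frac{\|g+\sigma d\|^2}{L+\sigma}.$$

These give $2D\ge(sL-(1-s)\sigma)\|d\|^2$ and $\|g\|^2\le(sL^2+(1-s)\sigma^2)\|d\|^2$. So (9) is at least

$$\frac{s(c-L)\big((2-\alpha)c+2L\big)+(1-s)(c+\sigma)\big((2-\alpha)c-2\sigma\big)}{2\alpha c}\,\|d\|^2 .$$

For $\alpha<2$, the factors multiplying $s$ and $1-s$ are both positive by (5). For $\alpha=2$ we have $\sigma=0$, and strong convexity of $F$ bounds $s$ away from zero. Together with (4), this gives $\delta>0$ with

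$$\mathcal L_c^k-\mathcal L_c^{k+1}\ge\delta e_{k+1}^2. \tag{10}$$

**Residual bounds.** We have $\mathcal L_c(p^k,q,\nu^k)=\mathcal L(q)+R_k(Bq)$, where

$$R_k(v)=F(p^k)+\langle\nabla F(p^k),v-p^k\rangle-F(v)+\tfrac c2\|v-p^k\|^2 .$$

The function $R_k$ is convex and $(c+\sigma)$-smooth, and it vanishes with its gradient at $p^k$. By (8), $\|Bq^k-p^k\|\le Ce_{k+1}$. Using (4), for large $k$,

$$0\le\mathcal L_c^k-\mathcal L(q^k)\le Ce_{k+1}^2,\qquad\operatorname{dist}(0,\partial\mathcal L(q^k))\le C(e_k+e_{k+1}). \tag{11}$$

Thus $\mathcal L_c^k$ decreases to a finite limit $\mathcal L^*$, and $e_k\to0$. Every cluster point of $(q^k)$ is stationary with value $\mathcal L^*$. Put $\Delta_k=\mathcal L_c^k-\mathcal L^*$. If some $\Delta_k=0$, all later $e_j$ vanish and both claims follow. Assume therefore that $\Delta_k>0$.

**Convergence.** For large $k$, either $\mathcal L(q^k)-\mathcal L^*\ge\Delta_k/2$, so that (7) applies, or $\Delta_k\le2Ce_{k+1}^2$. In both cases the concave function $\tilde\chi(s)=C'(\chi(s/2)+\sqrt s)$ satisfies $\tilde\chi'(\Delta_k)(e_k+e_{k+1})\ge1$, for a suitable $C'$. Hence

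$$\tilde\chi(\Delta_k)-\tilde\chi(\Delta_{k+1})\ge\frac{\delta e_{k+1}^2}{e_k+e_{k+1}}\ge\frac\delta4(3e_{k+1}-e_k).$$

Summing gives $\sum_ke_k<\infty$. Convergence follows from (8), (11) and $\nu^k=-\nabla F(p^k)$.

**Rate.** If all cluster points are regular, cover their compact set by finitely many neighborhoods from Definition 1. For large $k$, (10) and (11) give

$$\Delta_{k+1}\le\Delta_k\le C(e_k^2+e_{k+1}^2)\le (C/\delta)(\Delta_{k-1}-\Delta_{k+1}).$$

So $\Delta_k$, and hence $e_k$, decays geometrically. ∎

### D. Rate of Convergence Analysis

It remains to prove regularity. We say that $\mathcal D\subset\mathcal M\times\mathbb R$ *has finite fibers* if $\{s:(\xi,s)\in\mathcal D\}$ is finite for each $\xi\in\mathcal M$.

**Lemma 2.** *Let $\mathcal M$ be semialgebraic. Let $u,v$ be vectors of rational functions that are defined and positive on $\mathcal M$, with $u$ injective. Let $\Gamma$ be a real matrix, and let $\mathcal D\subset\mathcal M\times\mathbb R$ be semialgebraic with finite fibers. Then only finitely many $s$ admit a point $\xi$ with*

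$$(\xi,s)\in\mathcal D,\qquad s\log u(\xi)=\Gamma\log v(\xi). \tag{12}$$

*Proof.* See Appendix B. ∎

Where $m_x>0$, differentiating (2) gives

$$-\partial_x\phi(m)=\rho_{z|x}\log m_x+\rho_{z|y}\sum_yW(y|x)\log(Wm)_y+\rho_z\log|m|+\rho_z+\rho_{z|x}+\rho_{z|y}, \tag{13}$$

with terms having $W(y|x)=0$ omitted.

**Lemma 3.** *Let the encoders $q^n$ have a common support and satisfy $S(q^n)\to0$. Then the minimizers $\lambda^n$ in (6) are bounded. Moreover, with exceptional values that do not depend on the sequence:*

1. *for fixed $\rho_z,\rho_{z|y}$ and all but finitely many $\rho_{z|x}$, the positive entries of $m_z^n$ stay bounded away from zero;*
2. *for IB and all but finitely many $\gamma$, the positive entries of $r_z^n$ stay bounded away from zero.*

*Proof.* For each $x$ and $n$, some $z$ has $m_{zx}^n\ge\pi_x/N_z$. Expression (13) is uniformly bounded at such entries, so $\lambda^n$ is bounded. Hence (13) is bounded on the whole support.

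Fix $z$, and let $\ell^n=\log m_z^n$ on its support. Suppose $\|\ell^n\|\to\infty$ along a subsequence. Passing to a further subsequence, we may assume that:

- $\ell^n/\|\ell^n\|\to\ell\ne0$;
- the largest entry of $m_z^n$ is at a fixed letter $x_0$;
- for each relevant $y$, the largest entry among letters with $W(y|x)>0$ is at a fixed letter $x_y$.

Then $\log|m_z^n|=\ell^n_{x_0}+O(1)$ and $\log(Wm_z^n)_y=\ell^n_{x_y}+O(1)$. Dividing (13) by $\|\ell^n\|$ and taking the limit gives

$$\rho_{z|x}\ell+\rho_{z|y}P\ell+\rho_z\ell_{x_0}\mathbf 1=0,\qquad(P\ell)_x=\sum_yW(y|x)\ell_{x_y}.$$

Thus $-\rho_{z|x}$ is an eigenvalue of one of finitely many matrices. This proves 1.

For IB, $\nabla\phi(m_z)=\nabla\phi(r_z)$, so we may repeat the argument with $r_z^n$. Its largest entry is at least $1/N_x$, so $\ell_{x_0}=0$ and $P\ell=\gamma\ell$. This proves 2. ∎

## Appendix B: Proof of Lemma 2

We start with an observation. Suppose an analytic curve $(a(s),b(s))$, with $b$ scalar, lies in a semialgebraic set with finite fibers. Then $b$ is algebraic over $\mathbb R(a)$.

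To see this, write the set as a finite union of sets $\{P=0,\ Q_1>0,\dots,Q_j>0\}$. At a point $(a,b)$ of such a set, $P(a,\cdot)$ is not the zero polynomial, since otherwise the fiber would contain an interval. One of these sets contains the curve for uncountably many $s$. By analyticity $P(a(s),b(s))\equiv0$, and this relation is nontrivial over $\mathbb R(a)$.

Now suppose infinitely many $s$ satisfy (12). They form a definable set, so there is an analytic solution $\xi(s)$ on an interval. Let $\mathbb K=\mathbb R(\xi,s)$ be the field generated by its coordinates and by $s$.

Apply the observation to the sets $\{(u(\xi),\xi_i):\xi\in\mathcal M\}$, which have finite fibers by injectivity, and then to $\mathcal D$. It follows that $\mathbb K$ is algebraic over $\mathbb R(u)$, where $u=u(\xi(s))$.

Choose $\ell_1,\dots,\ell_d$ among the functions $\log u_i$ to form a basis of their $\mathbb Q$-span modulo constants. Each $u_i$ is algebraic over $\mathbb R(e^{\ell_1},\dots,e^{\ell_d})$. Since $s\in\mathbb K$,

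$$1\le\operatorname{trdeg}_{\mathbb R}\mathbb K\le d .$$

Add functions $\log v_j$ to obtain a basis $\ell_1,\dots,\ell_n$ for the span of all the logarithms modulo constants. Every $e^{\ell_i}$ lies in $\mathbb K$. By (12), there are real constants $c_{ij}$ with

$$s\ell_i=c_{i0}+\sum_{j=1}^nc_{ij}\ell_j,\qquad i=1,\dots,d.$$

The matrix $sI-(c_{ij})_{1\le i,j\le d}$ is invertible over $\mathbb R(s)$. Therefore $\ell_1,\dots,\ell_d\in\mathbb R(s,\ell_{d+1},\dots,\ell_n)$.

All the $\ell_i$ and $e^{\ell_i}$ thus lie in $\mathbb K(\ell_{d+1},\dots,\ell_n)$. This field has transcendence degree at most $d+(n-d)=n$, contradicting Ax's theorem. ∎

## Appendix C: Proof of Theorem 1

Part 1 is contained in Lemma 1. For part 2, let $\mathcal M$ be an open face of $\Omega$, in mass coordinates.

Let $u$ list the ratios $m_{zx}/m_{z'x}$ of positive entries. This map is injective because $\sum_zm_{zx}=\pi_x$. Let $v$ list the positive numbers among $(Wm_z)_y$ and $|m_z|$. At a critical point of $\mathcal L|_{\mathcal M}$, we have $\partial_x\phi(m_z)=\partial_x\phi(m_{z'})$ on the support. By (13), these equations have the form (12) with $s=\rho_{z|x}$.

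On the tangent space of $\mathcal M$, the Hessian is $-s\operatorname{diag}(1/m_{zx})$ plus a form that is rational in $m$ and independent of $s$. For each $m$, its determinant is a nonzero polynomial in $s$. The set $\mathcal D$ where the determinant vanishes is therefore semialgebraic with finite fibers.

Apply Lemma 2 to each face. For all but finitely many $\rho_{z|x}$, every critical point on every face is nondegenerate. Discard also the values excluded in Lemma 3.

Suppose $\bar q$ is not regular. Then there are $q^n\to\bar q$, which we may take with a common support, such that

$$|\mathcal L(q^n)-\mathcal L(\bar q)|>n\,S(q^n)^2. \tag{14}$$

In particular $S(q^n)\to0$. By Lemma 3, $\bar q$ lies in the same open face as the $q^n$. It is then a nondegenerate critical point of that face. Hence $\|q^n-\bar q\|=O(S(q^n))$ and $|\mathcal L(q^n)-\mathcal L(\bar q)|=O(\|q^n-\bar q\|^2)$, contradicting (14). Lemma 1 now gives the rate.

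Finally, take $E$ to be the set of $\rho_{z|x}$ for which some encoder is not regular. These finite sets form a definable family indexed by $(p(x,y),\rho_z,\rho_{z|y})$, so their sizes are bounded. ∎

## Appendix D: Proof of Theorem 2

We have $\mathcal L_{PF}=-\beta\mathcal L_{IB}$ at $\gamma=1/\beta$, and Definitions 1 and 3 are invariant under this scaling. It therefore suffices to treat IB.

**Step 1: Applying Lemma 2 to posteriors.** Fix a set $J$ of symbols and nonempty supports $\mathcal X_z$ for $z\in J$. There are finitely many such choices. Let $\mathcal M$ be the semialgebraic set of tuples $r=(r_z)_{z\in J}$ of probability vectors with these supports for which

$$\mathcal T(r)=\Big\{t\ge0:\sum_zt_zr_z=\pi\Big\}$$

is nonempty. Zero masses are allowed. For $t\in\mathcal T(r)$, the supports with $t_z>0$ cover the source alphabet.

Call $r$ *critical* if there is $\lambda$ with $\partial_x\phi(r_z)=\lambda_x$ for all $z\in J$ and $x\in\mathcal X_z$. Euler's identity then gives $\phi(r_z)=\langle\lambda,r_z\rangle$.

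The ratios $r_{zx}/r_{z'x}$, for $x\in\mathcal X_z\cap\mathcal X_{z'}$, determine $r\in\mathcal M$. Indeed, if $r'$ has the same ratios, then $r'_{zx}=\omega_xr_{zx}$ for some $\omega>0$. Averaging with weights in $\mathcal T(r)$ gives $\sum_x\pi_x\omega_x=1$. Averaging with weights in $\mathcal T(r')$ gives $\sum_x\pi_x/\omega_x=1$. Since $\omega_x+1/\omega_x\ge2$, with equality only at 1, we get $\omega=\mathbf 1$.

Lemma 2, with $v$ listing the positive numbers $(Wr_z)_y$, now yields:

(∗) *If $\mathcal D\subset\mathcal M\times\mathbb R$ is semialgebraic with finite fibers, only finitely many $\gamma$ have a critical $r$ with $(r,\gamma)\in\mathcal D$.*

**Step 2: The linearized system.** Below, $\delta_z$ always denotes a zero-sum vector supported on $\mathcal X_z$. The derivative of $\nabla\phi$ at $r_z$ along $\delta_z$ is $H_z\delta_z$, where $H_z=\gamma U_z-V_z$ and

$$(U_z\delta)_x=\frac{\delta_x}{r_{zx}},\qquad(V_z\delta)_x=\sum_yW(y|x)\frac{(W\delta)_y}{(Wr_z)_y}.$$

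Define the closed polyhedral cone

$$\mathcal C(r,t)=\Big\{-\sum_z\zeta_zr_z:\ \zeta_z\ge0\text{ whenever }t_z=0\Big\}.$$

Consider the following system in $(\delta,\mu)$, with $\mu\in\mathbb R^{N_x}$:

$$H_z\delta_z=\mu|_{\mathcal X_z}\quad(z\in J),\qquad\sum_zt_z\delta_z\in\mathcal C(r,t). \tag{15}$$

Since $\langle r_z,U_z\delta_z\rangle=\langle r_z,V_z\delta_z\rangle=0$, every solution satisfies

$$\langle\mu,r_z\rangle=0\quad(z\in J),\qquad\sum_zt_z\langle\delta_z,H_z\delta_z\rangle=0. \tag{16}$$

**Step 3: The excluded sets.** We apply (∗) to the following semialgebraic sets.

*(a)* Let $\mathcal D_1$ consist of the pairs $(r,\gamma)$ for which some $H_z$ annihilates a nonzero $\delta_z$. Its fibers are finite because $U_z$ is positive definite.

*(b)* Enlarge $\mathcal C(r,t)$ in (15) to $\operatorname{span}\{r_z\}$, so that the system becomes linear. Let $\mathcal D_2$ consist of the pairs $(r,\gamma)\notin\mathcal D_1$, $\gamma>0$, with the following property: for some $t\in\mathcal T(r)$, the distinct $r_z$ with $t_z>0$ are independent and the linear system has a nonzero solution.

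To see that the fibers are finite, first fix $r$ and $t$. Divide the equations by $\gamma$ and rescale $\mu$, so that the coefficients are affine in $1/\gamma$. At $1/\gamma=0$ they give $\delta_{zx}=r_{zx}\mu_x$ and $\langle\mu,r_z\rangle=0$. Therefore

$$\sum_x\pi_x\mu_x^2=\Big\langle\mu,\sum_zt_z\delta_z\Big\rangle=0,$$

and the solution is zero. Some maximal minor is thus a nonzero polynomial in $1/\gamma$, which leaves finitely many $\gamma$ for this $t$.

Off $\mathcal D_1$, equal posteriors have equal $\delta_z$. So the existence of a nonzero solution depends on $t$ only through the total mass on each distinct posterior. By independence, these totals are determined by the set of posteriors with positive mass. For each $r$, only finitely many $t$ need therefore be considered.

*(c)* Let $\mathcal R(r)$ be the set of pairs $(t,s)$ with $t\in\mathcal T(r)$ and

$$s=\frac{\sum_zt_z\langle\delta_z,V_z\delta_z\rangle}{\sum_zt_z\langle\delta_z,U_z\delta_z\rangle}$$

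for some $\delta$ with nonzero denominator and $\sum_zt_z\delta_z\in\mathcal C(r,t)$.

Put $(r,\gamma)\in\mathcal D_+$ if there is $t$ such that $(t,\gamma)\in\mathcal R(r)$ and $s\le\gamma$ for all $(t',s)\in\mathcal R(r)$ with $t'$ near $t$. Define $\mathcal D_-$ in the same way with $s\ge\gamma$.

For fixed $r$, each such $\gamma$ is the extreme value of $s$ as $t'$ ranges over some ball with rational center and radius. The fibers are therefore countable. Being semialgebraic, they are finite.

From now on, $\gamma$ avoids the finite sets that (∗) gives for $\mathcal D_1,\mathcal D_2,\mathcal D_\pm$ and all choices of supports, as well as the set in Lemma 3.

**Step 4: System (15) has only the zero solution.** Let $r$ be critical and $t\in\mathcal T(r)$. Suppose the encoder with masses $t_zr_z$, and zero masses off $J$, is not a time-sharing saddle. By (a), it suffices to prove $\mu=0$.

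If its posteriors span $\mathbb R^{N_x}$, this follows from (16). If its distinct posteriors are independent, it follows from (b).

Otherwise the encoder is a local extremum, say a minimizer. All $t'\in\mathcal T(r)$ give the same objective value, because $\sum_zt'_z\phi(r_z)=\langle\lambda,\pi\rangle$. Those near $t$ therefore also give local minimizers.

Take such a $t'$, and take $\delta$ with $\sum_zt'_z\delta_z=-\sum_z\zeta_zr_z$, where $\zeta_z\ge0$ whenever $t'_z=0$. The masses $(t'_z+a\zeta_z)r_z+at'_z\delta_z$ are feasible for small $a>0$. By homogeneity and criticality, they change the objective by

$$\frac{a^2}2\sum_zt'_z\langle\delta_z,H_z\delta_z\rangle+o(a^2).$$

Hence $s\le\gamma$ for all $(t',s)\in\mathcal R(r)$ with $t'$ near $t$.

If (15) had a solution with $\mu\ne0$, some $z$ with $t_z>0$ would have $\delta_z\ne0$. Then (16) would give $(t,\gamma)\in\mathcal R(r)$, and so $(r,\gamma)\in\mathcal D_+$. This has been excluded. A local maximizer is handled by $\mathcal D_-$.

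**Step 5: Regularity.** Suppose $\bar q$ is neither regular nor a time-sharing saddle. Choose $q^n\to\bar q$ with a common support, satisfying (14). Let $J$ be the set of symbols they use.

By Lemma 3, along a subsequence $(t^n,r^n,\lambda^n)\to(t,r,\lambda)$, and each $r_z$ has the same support as $r_z^n$. The tuple $r$ is critical, $t\in\mathcal T(r)$, and $\bar q$ has masses $t_zr_z$.

Put $a_n=\|r^n-r\|+\|\lambda^n-\lambda\|$. The function $\phi-\langle\lambda,\cdot\rangle$ vanishes at $r_z$, as does its gradient on $\mathcal X_z$. Therefore

$$\mathcal L(q^n)-\mathcal L(\bar q)=\sum_zt_z^n\big(\phi(r_z^n)-\langle\lambda,r_z^n\rangle\big)=O(a_n^2).$$

By (14), $a_n>0$ and $S(q^n)/a_n\to0$. Along a further subsequence, $(r^n-r,\lambda^n-\lambda)/a_n\to(\delta,\mu)\ne0$.

Linearizing $\partial_x\phi(r_z^n)-\lambda_x^n=o(a_n)$ gives $H_z\delta_z=\mu|_{\mathcal X_z}$. Feasibility gives

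$$\sum_zt_z^n\frac{r_z^n-r_z}{a_n}=-\sum_z\frac{t_z^n-t_z}{a_n}r_z\in\mathcal C(r,t).$$

The cone is closed, so $(\delta,\mu)$ solves (15). This contradicts Step 4.

The bound on the number of exceptional parameters follows by definability, as in Appendix C. Part 2 follows from Lemma 1. ∎

## Appendix E: Proof of Theorem 3

**Cost of pruning.** In the second case of the rule, $|\sum_z\zeta_z|\le\sqrt{N_x}\,\eta<1/4$ and $\|\zeta\|_1\ge1$. The negative entries of $\zeta$ thus have total magnitude at least $1/4$, which gives $s\le4$.

By homogeneity and the choice of sign, the step does not increase $\sum_z\phi(m_z)$. It moves $\sum_zm_z$ by at most $4\sqrt{N_x}\,\eta<\min_x\pi_x$ in $\ell_1$. Renormalization is therefore well defined, and it moves the masses by at most the same amount. In the first case the masses move by at most $2\eta$ in total.

By the modulus of continuity of $h$, each pruning raises $\mathcal L$ by at most $O(\eta\log(1/\eta))$. The same holds for $\mathcal L_c$, since $\mathcal L_c\ge\mathcal L$ before the pruning and $\mathcal L_c=\mathcal L$ after it. Inequality (10) holds between prunings, because each reset preserves $\nu=-\nabla F(p)$.

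**Linear convergence.** Each pruning deletes a symbol, and the rule cannot apply to a single symbol. After the last pruning, all $t_z\ge\eta$ and $\|\sum_z\zeta_zr_z\|\ge\eta\|\zeta\|$ for every $\zeta$. Every cluster point therefore has independent posteriors. Apply Theorem 2, discarding its exceptional sets for all alphabet sizes up to $N_z$.

**Convex subproblems.** Let $W>0$ and $\tau>0$. Write $\mathcal L=\mathcal L_1-\mathcal L_2$, with $\mathcal L_2=I(Y;Z)$ for IB and $\mathcal L_2=I(X;Z)$ for PF. Both terms are convex in $q$, and

$$\psi_k=\mathcal L_1-\mathcal L_2+R_{k+1}\circ B+\tfrac\tau2\|\cdot-q^k\|^2 .$$

As in difference-of-convex programming, replace $\mathcal L_2$ by its tangent at $q^k$. For PF the tangent is $\sum_{z,x}m_{zx}\log(r^k_{zx}/\pi_x)$, with zero entries of $q^k$ held at zero. The result is a strongly convex majorant of $\psi_k$ that is exact at $q^k$. Its minimizer $q^{k+1}$ satisfies the first part of (4). We verify the second part after the last pruning.

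For IB, $\nabla\mathcal L_2$ is Lipschitz on $\{q:t_z\ge\eta\text{ for all }z\}$, because $W>0$. Optimality gives $\nabla\mathcal L_2(q^k)-\nabla\mathcal L_2(q^{k+1})\in\partial\psi_k(q^{k+1})$, which suffices.

For PF, the terms of the majorant other than the tangent are Lipschitz on $\Omega$, uniformly in $k$. This uses $W>0$ and the boundedness of $p^k$, which follows from (8) and (10).

For each $x$, some $z'$ has $r^k_{z'x}\ge\pi_x/N_z$. Moving mass from $(z,x)$ to $(z',x)$ therefore changes the majorant at a rate of at most $C+\log r^k_{zx}$. So any entry with $r^k_{zx}<e^{-C}$ becomes zero at the next step and remains zero. Eventually the support is constant and its entries are bounded away from zero.

On this face $\nabla\mathcal L_2$ is Lipschitz along the iterates, so the gradient of $\psi_k$ along the face at $q^{k+1}$ is $O(\|q^{k+1}-q^k\|)$. That gradient is also a Fréchet subgradient of $\psi_k$. Indeed, near $q^{k+1}$ the only nonsmooth terms are the $-h(m_{zx})$ off the support, and $-h(u)/u\to+\infty$ as $u\downarrow0$. This proves (4). ∎

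## Appendix F: Proof of Proposition 2

Let $X$ be uniform on $\{\pm1\}^3$. Obtain $Y$ through three independent binary symmetric channels of correlation $\theta$. For $\xi\in[1/3,2/3]$, set

$$r_{i,\pm}(x)=\frac{1\pm\xi x_i}8\quad(i=1,2),\qquad\gamma=\frac{\theta\operatorname{artanh}(\theta\xi)}{\operatorname{artanh}\xi}.$$

By (13), the four gradients $\nabla\phi(r_{i,\pm})$ coincide. Give mass $t/2$ to each $r_{1,\pm}$ and mass $(1-t)/2$ to each $r_{2,\pm}$. The resulting encoders $q_t$, $0<t<1$, are interior stationary points with a common value.

Put $\mu=x_1x_3$ and $\theta_1=\theta^4(1-\xi^2)/(1-\theta^2\xi^2)$. We have $V_z(r_zf)=\mathbb E[\mathbb E[f|Y]\,|X]$, with $X$ distributed as $r_z$. For $r_{1,\pm}$, this operator has eigenfunctions $x_3$ and $(x_1\mp\xi)x_3$, with eigenvalues $\theta^2$ and $\theta_1$. For $r_{2,\pm}$, it has eigenfunction $\mu$, with eigenvalue $\theta^4$. Hence $H_z\delta_z=\mu$ is solved by

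$$\delta_{1,\pm}=r_{1,\pm}\,x_3\Big(\frac{\pm\xi}{\gamma-\theta^2}+\frac{x_1\mp\xi}{\gamma-\theta_1}\Big),\qquad\delta_{2,\pm}=\frac{r_{2,\pm}\,\mu}{\gamma-\theta^4}.$$

Summing gives $\sum_zt_z\delta_z=M\mu/8$, where $M=tM_1+(1-t)M_2$ and

$$M_1=\frac{\xi^2}{\gamma-\theta^2}+\frac{1-\xi^2}{\gamma-\theta_1},\qquad M_2=\frac1{\gamma-\theta^4}.$$

As $\theta\to0$, we have $\gamma/\theta^2\to\xi/\operatorname{artanh}\xi\in(1-\xi^2,1)$, uniformly in $\xi$. For a fixed small $\theta$, the denominators are therefore nonzero and $M_1<0<M_2$. Moreover, $\gamma$ covers an interval as $\xi$ varies. Thus $M$ vanishes at a unique $t_0\in(0,1)$.

For $t\ne t_0$ near $t_0$, replace the posteriors of $q_t$ by $r_z+a(\delta_z-M\mu/8)$. For small $a>0$, this defines a feasible encoder $q$. Since $\langle\mu,\mu/8\rangle=1$, Taylor expansion gives

$$S(q)=O(a|M|+a^2),\qquad\mathcal L(q)-\mathcal L(q_{t_0})=-\tfrac12a^2M+O(a^2M^2+a^3).$$

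Take $a=M^2$ and let $t\to t_0$. Then $q\to q_{t_0}$, and the objective gap is asymptotic to $|M|^5/2$ in absolute value, while $S(q)^2=O(M^6)$. So $q_{t_0}$ is not regular. ∎
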